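# Global maximization of the Krylov likelihood for gridded Matérn data: A critical ratio of step counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krylov subspace methods approximate a Gaussian log-likelihood using $l$ conjugate gradient steps for the quadratic form and $m$ Lanczos steps for the log-determinant. With $l$ and $m$ of order $\log N$, the approximation is known to have a consistent local maximizer. In this paper, we ask whether its global maximizer is consistent. We study zero-mean Matérn fields of known smoothness on an expanding regular grid. The iterations are unpreconditioned, and their numbers diverge subpolynomially in $N$ and do not depend on the parameter. The search includes a zero nugget and ranges up to a bound that exceeds an explicit power of $l$ but is polynomially smaller than the side of the grid. We prove that consistency is decided by the ratio $l/m$. Above a finite positive critical value, the estimator is consistent. Below it, the estimated range diverges and the estimated nugget vanishes. Thus, a more accurate log-determinant can destroy consistency, and an exact one always does in this setting. For the exponential covariance on the line without a nugget, the critical ratio is $(1+\psi)^2$, where $\psi$ is the true lag-one correlation.

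**KEYWORDS**

Christoffel function, conjugate gradient, global consistency, spatial statistics, stochastic Lanczos quadrature

## 1 | INTRODUCTION

Likelihood inference for a large spatial dataset requires a quadratic form and a log-determinant at many values of the covariance parameters. Both can be approximated from matrix-vector products, by the conjugate gradient (CG) algorithm and by stochastic Lanczos quadrature (Dong et al., 2017; Gardner et al., 2018; Ubaru et al., 2017). Liu et al. (2022) gave a statistical justification. When the condition numbers are bounded near the true parameter, $O(\log N)$ steps of each algorithm yield an approximate likelihood with a root-$N$ consistent local maximizer.

In practice, one does not know a neighborhood of the true parameter. One compares likelihood values over a wide region, which includes long ranges and small nuggets, and keeps the largest. At such values neither iteration need have converged. The purpose of this paper is to determine when this procedure is consistent.

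Several authors have studied the truncation errors. Potapczynski et al. (2021) proved that, at a fixed parameter, CG underestimates the quadratic form and Lanczos quadrature overestimates the log-determinant. They observed experimentally that the fitted range is too long, and Maddox et al. (2021) reported ranges that keep growing during optimization. Artemev et al. (2021) noted that the CG error is hardest to control at small nuggets and proposed a computable lower bound on the likelihood. Wenger et al. (2022) bounded both errors in terms of a condition number. Buser et al. (2026) bounded the excess risk of the global optimizer when only the log-determinant is approximated, on a compact parameter set with uniform spectral bounds. Karvonen and Oates (2023) showed that even the exact likelihood selects an infinite range for constant data, which is a different phenomenon. To our knowledge, no earlier result locates the global maximizer when the search extends to parameters at which the iterations do not converge.

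In this work, we do so for Matérn fields on a regular grid, under Assumptions (A1) and (A2) below. At long ranges the two errors compete, and their balance depends on $l/m$ rather than on the size of either count. We first show that the approximate likelihood has a plateau there and compute its height. We then prove that a critical ratio separates consistency from inconsistency. Finally, we evaluate this ratio for the exponential covariance on the line.

Section 2 states the results, and Section 3 discusses the choice of $l$ and $m$. Section 4 concludes. All proofs are in the Appendix.

## 2 | METHODOLOGY

Let $\boldsymbol y$ consist of the $N=n^d$ values on $\{1,\dots,n\}^d$ of a zero-mean Gaussian process with covariance

$$\gamma(h;\theta)=\sigma^2\{(1-c)\rho(\|h\|/r)+c\,1(h=0)\},\qquad \rho(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu K_\nu(x).$$

The smoothness $\nu>0$ is known, and $\theta=(r,c,\sigma^2)$ collects the range, the nugget proportion and the variance. Write $\boldsymbol\Gamma(\theta)$ for the covariance matrix, $\theta_0=(r_0,c_0,\sigma_0^2)$ for the true value, and $\beta=2\nu+d$.

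The criterion of Liu et al. (2022) is

$$\tilde\ell(\theta)=-(N/2)\log(2\pi)-(1/2)\,\Xi_m-(1/2)\,\boldsymbol y^\top\boldsymbol z_l .$$

Here $\boldsymbol z_l$ is the $l$th CG iterate for $\boldsymbol\Gamma(\theta)\boldsymbol z=\boldsymbol y$, started at zero. The term $\Xi_m$ is the $m$-point Lanczos quadrature for $\boldsymbol\chi^\top\log\boldsymbol\Gamma(\theta)\boldsymbol\chi$, averaged over $N_v$ Rademacher vectors $\boldsymbol\chi$. The same probes and step counts are used for every $\theta$. Arithmetic is exact and there is no preconditioner.

Fix $0<r_-\le r_0$ and $c_0\le\bar c<1$, and let $\hat\theta=(\hat r,\hat c,\hat\sigma^2)$ be any maximizer of $\tilde\ell$ over

$$\Theta_n=[r_-,r_n]\times[0,\bar c]\times(0,\infty).$$

The choice $\bar c=0$ gives the model without a nugget. We assume the following as $n\to\infty$.

(A1) $l,m\to\infty$, $\;l+m=N^{o(1)}$, and $1\le N_v\le N$.

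(A2) $r_n/l^{2/\beta}\to\infty$, and $r_n\le n^{1-\epsilon}$ for some $\epsilon\in(0,1)$.

Assumption (A1) covers step counts of order $\log N$ and a single probe. For such counts, the first part of (A2) asks only that the search reach beyond $(\log N)^{2/\beta}$ grid spacings. The second part keeps the search within the increasing domain regime.

### 2.1 | The approximate likelihood at long ranges

Let $w_0(\omega)=\sum_h\gamma(h;\theta_0)e^{-ih\cdot\omega}$, and let $\langle\cdot\rangle$ denote the average over $\mathbb T=[-\pi,\pi]^d$. Then $\langle w_0\rangle=\sigma_0^2$, while $w_0(0)$ is the long-run variance and $V_0=\exp\langle\log w_0\rangle$ is the innovation variance. Define

$$\tau_\infty=\left\{\frac{w_0(0)\,V_0}{\sigma_0^4}\right\}^{\beta/(4\nu)}.$$

**Theorem 1.** *Under (A1) and (A2), suppose that $l/m\to\tau\in(0,\infty)$. For any sequence $r\le r_n$ with $r/l^{2/\beta}\to\infty$,*

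$$N^{-1}\Big\{\max_{\sigma^2}\tilde\ell(r,0,\sigma^2)-\tilde\ell(\theta_0)\Big\}\ \xrightarrow{\ p\ }\ \frac{2\nu}{\beta}\log\frac{\tau_\infty}{\tau}.$$

Informally, at a long range each quadrature rule merges almost all eigenvalues into one node. That node moves toward zero like the number of steps raised to the power $-4\nu/\beta$. Its position is set by the lowest frequencies, where the data have excess power and the probe does not.

### 2.2 | The critical ratio

**Theorem 2.** *There is a constant $\tau_*\in[\tau_\infty,\infty)$, depending only on $d,\nu,r_0,c_0$ and on whether $\bar c>0$, such that the following hold under (A1) and (A2).*

*(i) If $\liminf l/m>\tau_*$, then $\hat\theta\to\theta_0$ in probability.*

*(ii) If $\limsup l/m<\tau_*$, then there is $\delta>0$ such that, with probability tending to one,*

$$\hat r\ge\delta\, l^{2/\beta},\qquad \hat c\le\delta^{-1}l^{-4\nu/\beta},\qquad \tilde\ell(\hat\theta)\ge\tilde\ell(\theta_0)+\delta N .$$

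*(iii) Let $\delta_n\downarrow0$, and restrict $\Theta_n$ to the points with $r\le\delta_nl^{2/\beta}$ or $c\ge\delta_n^{-1}l^{-4\nu/\beta}$. If this set contains $\theta_0$ for large $n$, then the maximizer over it is consistent, whatever the ratio $l/m$.*

A variational formula for $\tau_*$ is given in (15). Parts (ii) and (iii) together identify the scales of range and nugget at which the failure begins. Part (ii) does not conflict with Liu et al. (2022), whose theorems concern a local maximizer.

**Corollary 1.** *Under (A1) and (A2), if $\Xi_m$ is replaced by the exact $\log|\boldsymbol\Gamma(\theta)|$, then the conclusion of Theorem 2(ii) holds for every $\theta_0$.*

### 2.3 | Exponential covariance on the line

**Theorem 3.** *Let $d=1$, $\nu=1/2$ and $\bar c=0$, and put $\psi=e^{-1/r_0}$. Then $\tau_*=\tau_\infty=(1+\psi)^2$.*

In this model, under (A1) and (A2), the choice $l=m$ is inconsistent at every true parameter, while $l=4m$ is consistent at every true parameter.

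## 3 | COMPUTATIONAL ASPECTS

The critical ratio can be large. Poisson summation gives $w_0(0)\ge\sigma_0^2(1-c_0)r_0^d\int\rho(\|x\|)\,dx$, and $V_0\ge c_0\sigma_0^2$. Hence

$$\tau_*\ge\Big\{c_0(1-c_0)\,r_0^d\int_{\mathbb R^d}\rho(\|x\|)\,dx\Big\}^{\beta/(4\nu)}. \tag{1}$$

Liu et al. (2022) simulate a planar exponential model with nugget proportion 0.2, range 2 and sampling density 4. On a grid of that density, $r_0=4$ spacings, and (1) gives $\tau_*>64$. The lower bounds on $l$ and $m$ in their Theorem 2 have a limiting ratio of at most 4. With those step counts and no tapering, the global maximizer over $\Theta_n$ is therefore inconsistent.

By (1), no fixed ratio works for all true parameters when a nugget is allowed. Theorem 2 provides two remedies that do not require knowledge of $\tau_*$.

The first is to let $l/m\to\infty$, however slowly. For example, $m\asymp\log N$ and $l\asymp\log N\log\log N$ give consistency for every $\theta_0$, with $O(\log N\log\log N)$ matrix-vector products per evaluation when $N_v$ is fixed.

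The second is to tie the search region to $l$, as in part (iii). In particular, a fixed positive lower bound on the nugget removes the problem, provided that the true nugget satisfies it.

## 4 | CONCLUSION

For gridded Matérn data, we have shown that the two step counts of the Krylov likelihood must be chosen together. The error in the log-determinant penalizes exactly those parameters that the CG error rewards, and it has to be large enough to do so.

Our results concern consistency, not rates, and leave the boundary case $l/m\to\tau_*$ undecided. They do not cover irregular sites, preconditioning, tapering, or stopping rules under which $l$ varies with $\theta$. Outside Theorem 3, we do not know when $\tau_*=\tau_\infty$.

## REFERENCES

Artemev, A., Burt, D. R., & van der Wilk, M. (2021). Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. arXiv:2102.08314.

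Buser, E., Chung, J., Díaz, H., & Saibaba, A. K. (2026). A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620.

Danka, T., & Totik, V. (2018). Christoffel functions with power type weights. *Journal of the European Mathematical Society*, *20*, 747–796.

Dong, K., Eriksson, D., Nickisch, H., Bindel, D., & Wilson, A. G. (2017). Scalable log determinants for Gaussian process kernel learning. arXiv:1711.03481.

Gardner, J. R., Pleiss, G., Bindel, D., Weinberger, K. Q., & Wilson, A. G. (2018). GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. arXiv:1809.11165.

Golub, G. H., & Meurant, G. (2010). *Matrices, moments and quadrature with applications*. Princeton University Press.

Karvonen, T., & Oates, C. J. (2023). Maximum likelihood estimation in Gaussian process regression is ill-posed. arXiv:2203.09179.

Laptev, A., & Safarov, Y. (1996). Szegő type limit theorems. *Journal of Functional Analysis*, *138*, 544–559.

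Liu, J., Chu, T., Zhu, J., & Wang, H. (2022). Large spatial data modeling and analysis: A Krylov subspace approach. *Scandinavian Journal of Statistics*, *49*, 1115–1143.

Lubinsky, D. S. (2016). An update on local universality limits for correlation functions generated by unitary ensembles. *SIGMA*, *12*, 078.

Maddox, W. J., Kapoor, S., & Wilson, A. G. (2021). When are iterative Gaussian processes reliably accurate? arXiv:2112.15246.

Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., & Cunningham, J. P. (2021). Bias-free scalable Gaussian processes via randomized truncations. arXiv:2102.06695.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, *18*, no. 82.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Ubaru, S., Chen, J., & Saad, Y. (2017). Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. *SIAM Journal on Matrix Analysis and Applications*, *38*, 1075–1099.

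Wenger, J., Pleiss, G., Hennig, P., Cunningham, J. P., & Gardner, J. R. (2022). Preconditioning for scalable Gaussian process hyperparameter optimization. arXiv:2107.00243.

## APPENDIX. TECHNICAL DETAILS

### A.1 Notation and Gauss rules

Constants $C$ may change from line to line, and $T_k$ is the Chebyshev polynomial of degree $k$. Put $\alpha=d/\beta$, so that $1-\alpha=2\nu/\beta$. For $r\in[r_-,\infty]$, let

$$f_r(\omega)=\sum_{j\in\mathbb Z^d}(r^{-2}+\|\omega+2\pi j\|^2)^{-\beta/2}.$$

For finite $r$, its Fourier coefficients are $v_r\rho(\|h\|/r)$, where $v_r=\langle f_r\rangle\propto r^{2\nu}$. Let $\boldsymbol A_r$ be the corresponding $N\times N$ Toeplitz matrix. Then

$$\boldsymbol\Gamma(\theta)=\lambda(\boldsymbol A_r+s\boldsymbol I),\qquad s=cv_r/(1-c),\quad \lambda=\sigma^2(1-c)/v_r .$$

In particular $w_0=\lambda_0(f_{r_0}+s_0)$. Set $\mathcal S=\{0\}$ if $\bar c=0$, and $\mathcal S=[0,\infty)$ otherwise.

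The spectrum of $\boldsymbol A_r$ lies in the range $J_r=[a_r,b_r]$ of $f_r$. Uniformly in $r\ge r_-$,

$$a_r\asymp1,\qquad b_r=r^\beta+O(1),\qquad |J_r|\asymp b_r\asymp r^\beta,\qquad v_r\asymp b_r^{1-\alpha}\asymp b_rr^{-d}.$$

On $\mathbb T$, we have $f_r=(r^{-2}+\|\omega\|^2)^{-\beta/2}+O(1)$ and $f_r\le f_\infty\le C\|\omega\|^{-\beta}$.

For $w\in\{1,w_0\}$, define the measure $\mu_r^w$ by $\int g\,d\mu_r^w=\langle g(f_r)w\rangle$. Then

$$\mu_r^w(x,\infty)\le Cx^{-\alpha},\qquad \mu_r^w[x-\delta x,\,x+\delta x]\ge\delta^dx^{-\alpha}/C\quad(x\in J_r,\ 0<\delta\le1). \tag{2}$$

The first bound holds for all $x>0$ and follows from the bound on $f_\infty$. For the second, termwise differentiation gives $\|\nabla f_r\|\le\beta f_r^{1+1/\beta}$, so $f_r^{-1/\beta}$ is 1-Lipschitz. Hence $|f_r-x|\le\delta x$ on a ball of radius $\delta x^{-1/\beta}/C$.

For a measure $\mu$ on $[a,b]\subset(0,\infty)$, let $Q_k(s)$ and $L_k(s)$ be its $k$-point Gauss rules for $1/(x+s)$ and $\log(x+s)$. Let $x_1$ be the smallest node. We use the standard identities (Golub & Meurant, 2010)

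$$Q_k(s)=\max_{\deg q<k}\frac{(\int q\,d\mu)^2}{\int(x+s)q^2d\mu}=\int\frac{d\mu}{x+s}-e_k(s),\qquad x_1=\min_{\deg q<k}\frac{\int xq^2d\mu}{\int q^2d\mu}, \tag{3}$$

where

$$e_k(s)=\min\Big\{\int\frac{p^2}{x+s}\,d\mu:\ \deg p\le k,\ p(-s)=1\Big\}.$$

For a probability measure, integration in $s$ gives

$$L_k(s)=\int\log(x+s)\,d\mu+\int_s^\infty e_k(s')\,ds'. \tag{4}$$

Multiplying $p$ by a rescaled $T_j$, and using $T_j(1+x)\ge1+j^2x$ for $x\ge0$, gives

$$e_{k+j}(s)\le e_k(s)\{1+2j^2(a+s)/b\}^{-2},\qquad k,j\ge0. \tag{5}$$

From now on, $Q_l$ refers to $\mu_r^{w_0}$ and $L_m$ refers to $\mu_r^1$, unless stated otherwise. Define

$$V_{l,m}(r,s)=e^{L_m(s)}Q_l(s),\qquad V(r,s)=e^{\langle\log(f_r+s)\rangle}\Big\langle\frac{w_0}{f_r+s}\Big\rangle .$$

By (3)–(5), $V_{l,m}$ is nondecreasing in $l$ and nonincreasing in $m$, and

$$V_{l,m}(r,s)\ge W_l(r,s):=e^{\langle\log(f_r+s)\rangle}Q_l(s)\ge V(r,s)\big[1-\{1+2l^2(a_r+s)/b_r\}^{-2}\big]. \tag{6}$$

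They also give $V_{l,m}(r_0,s_0)\to V_0$ as $l,m\to\infty$.

**Lemma 1.** *The function $V$ extends continuously to $[r_-,\infty]\times[0,\infty]$, with $V(r,\infty)=\sigma_0^2$. Its minimum is $V_0$, attained only at $(r_0,s_0)$.*

*Proof.* Continuity follows by dominated convergence, since $\log f_\infty$ is integrable. Jensen's inequality gives $V\ge V_0$, with equality only if $f_r+s\propto w_0$. As $w_0$ is bounded and nonconstant, equality fails at $r=\infty$ and at $s=\infty$. Otherwise, the exponential decay rate of the Fourier coefficients forces $r=r_0$, and then $s=s_0$. ∎

### A.2 Reduction to a deterministic criterion

Let $\hat\mu_r^{w_0}$ be the spectral measure of $\boldsymbol A_r$ at $\boldsymbol y/\sqrt N$, and let $\hat\mu_r^1$ be that at a probe $\boldsymbol\chi/\sqrt N$. Hats denote their Gauss rules, with $\hat L_m$ averaged over the probes. Then $\boldsymbol y^\top\boldsymbol z_l=N\hat Q_l(s)/\lambda$ and $\Xi_m=N\{\log\lambda+\hat L_m(s)\}$. The best $\lambda$ is therefore $\hat Q_l(s)$, and

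$$\max_\lambda\tilde\ell=-(N/2)\{1+\log(2\pi)+\log\hat V(r,s)\},\qquad \hat V=e^{\hat L_m}\hat Q_l. \tag{7}$$

**Lemma 2.** *Let $K=N^{o(1)}$, $N_v\le N$ and $r_n\le n^{1-\epsilon}$. Then $\hat Q_k/Q_k\to1$ and $\hat L_k-L_k\to0$ in probability, uniformly over $r\in[r_-,r_n]$, $s\ge0$ and $1\le k\le K$.*

*Proof.* Write $X\lesssim Y$ for $X\le CK^CY$, and $\|g\|=\max_{J_r}|g|$. Drop the indices $r$ and $w$ from the measures and from $a_r,b_r$.

*Step 1.* We show that, for some $\kappa>0$ and with probability tending to one, the masses of $\hat\mu$ and $\mu$ differ by at most $N^{-\kappa}$, and

$$\Big|\int g\,d(\hat\mu-\mu)\Big|\lesssim N^{-\kappa}r^{-d}\|g\| \tag{8}$$

for all $r$, all probes and all polynomials $g$ with $\deg g\le2K$ and $g(a)=0$.

The claim on masses follows from Chebyshev's inequality. For (8), it suffices to take $g=T_k\circ\iota-T_k(-1)$, where $\iota$ maps $J_r$ affinely and increasingly onto $[-1,1]$. Markov's inequality for polynomials gives $|g(x)|\lesssim x/b$ on $J_r$. Hence $\langle|g(f_r)|\rangle\lesssim r^{-d}$ and $\operatorname{tr}g(\boldsymbol A_r)^2\lesssim Nr^{-d}$.

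For a standard Gaussian or Rademacher vector $\boldsymbol\xi$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that

$$P(|\boldsymbol\xi^\top\boldsymbol B\boldsymbol\xi-\operatorname{tr}\boldsymbol B|>x)\le2\exp\{-\min(x^2/\|\boldsymbol B\|_F^2,\ x/\|\boldsymbol B\|_2)/C\}.$$

Take $x=(Nr^{-d})^{3/4}$, and recall that $\|\boldsymbol\Gamma(\theta_0)\|_2\le C$ and $Nr^{-d}\ge N^\epsilon$. Then $\int g\,d\hat\mu$ is within $N^{-\epsilon/4}r^{-d}$ of its mean, except with probability $\exp\{-N^{\epsilon/2-o(1)}\}$.

When $\|\boldsymbol y\|^2\le N^2$, all these quantities are Lipschitz in $r$ with constant $N^C$, because $|\partial_rf_r|\le\beta f_r/r$. A union bound over $k$, the probes and a grid of polynomially many values of $r$ makes the estimate uniform.

We bound the bias by a commutator argument of the type used by Laptev and Safarov (1996). Let $X,G,W$ be the convolution operators on $\ell^2(\mathbb Z^d)$ with symbols $\iota(f_r)$, $g(f_r)$ and $w$. Let $P$ be the projection onto the sampling grid, and $P'=I-P$. Then

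$$\Delta:=\|P'XP\|_F^2\le Cn^{d-1}\sum_h\|h\|\{v_r\rho(\|h\|/r)/b\}^2\le CNr^{-d}(r/n).$$

Put $B_k=P'T_k(X)P$ and, on the range of $P$, $F_k=PT_k(X)P-T_k(PXP)$. The Chebyshev recurrence gives

$$B_{k+1}=2(P'XP')B_k-B_{k-1}+2(P'XP)T_k(X)P,$$
$$F_{k+1}=2(PXP)F_k-F_{k-1}+2(PXP')B_k,$$

with $B_0=0$, $B_1=P'XP$ and $F_0=F_1=0$. These recurrences are solved by Chebyshev polynomials of the second kind, which are bounded by $k+1$ on $[-1,1]$. Thus $\|B_k\|_F\lesssim\Delta^{1/2}$, and the trace norm of $F_k$ is $\lesssim\Delta$. Now

$$N\,\mathbb E\!\int g\,d\hat\mu-N\!\int g\,d\mu=-\operatorname{tr}(F_kPWP)-\operatorname{tr}(PGP'WP).$$

The first term is $\lesssim\Delta$. The second is $\lesssim r^{-d}n^{d-1}$, because the entries of $G$ are $\lesssim r^{-d}$ and those of $W$ decay exponentially. Since $r/n\le N^{-\epsilon/d}$, (8) follows.

*Step 2.* Let $\deg p<K$. By Markov's inequality, $|p|\ge\|p\|/2$ on a subinterval of $J_r$ of length $|J_r|/(4K^2)$. Applying (2) to its upper half gives $\int xp^2d\mu\gtrsim v_r\|p\|^2$. Consequently,

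$$x_1\gtrsim v_r,\qquad \int p^2d\mu\gtrsim r^{-d}\|p\|^2.$$

Markov's inequality also gives $\int\{p-p(a)\}^2d\mu\lesssim r^{-d}\|p\|^2$, so $p(a)^2\lesssim\int p^2d\mu$. Apply Step 1 to $p^2-p(a)^2$ and to $xp^2-ap(a)^2$. With $\eta=N^{-\kappa/2}$ and $n$ large, we obtain

$$\Big|\int x^jp^2\,d(\hat\mu-\mu)\Big|\le\eta\int x^jp^2\,d\mu,\qquad j=0,1. \tag{9}$$

In particular, neither algorithm breaks down before step $K$.

*Step 3.* We have $Q_k(s)\ge Q_1(s)\ge1/\{C(v_r+s)\}$. For $\deg q<k$, polarization of (9) and the bound on $x_1$ give

$$\Big|\int q\,d(\hat\mu-\mu)\Big|\le\eta\Big(\langle w\rangle\int q^2d\mu\Big)^{1/2}\lesssim\eta\Big\{Q_k(s)\int(x+s)q^2d\mu\Big\}^{1/2}.$$

By (3) and (9), $|\hat Q_k/Q_k-1|\lesssim\eta$ for both choices of $w$.

For $w=1$ and each probe, $\hat L_k(s)-L_k(s)=\int_s^\infty(Q_k-\hat Q_k)(s')\,ds'$. The integrand is $\lesssim\eta/(a+s')$ in absolute value. It is also at most $b/s'^2$, because both rules are probability measures on $[a,b]$. Splitting at $s'=Nb$ bounds the integral by $CK^C\eta\log N+1/N$. ∎

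Thus $\hat V/V_{l,m}\to1$ uniformly in probability. By (4) and (5) at $\theta_0$, we also have

$$\tilde\ell(\theta_0)=-(N/2)\{1+\log(2\pi)+\log V_0+o_p(1)\}. \tag{10}$$

### A.3 A scaling limit for extremal polynomials

The next lemma adapts the normal family method surveyed by Lubinsky (2016) to measures that vary with $n$. Endpoint asymptotics for a fixed power-type weight are known; see Danka and Totik (2018).

For $u>0$, let $\mathcal G_u$ consist of the entire functions $g(x)=\int\phi(t)\cos(t\sqrt x)\,dt$, where $\phi$ is real, even, smooth and compactly supported in $(-u,u)$.

**Lemma 3.** *Let $H_n$ be measures on intervals $I_n=[a_n,b_n]\subset[0,\infty)$, with $a_n$ bounded and $b_n\to\infty$, that converge vaguely on $[0,\infty)$ to $H$. Suppose that, for an integer $D\ge1$ and every $\delta\in(0,1]$,*

$$\sup_n\int(1+x)^{-D}dH_n<\infty,\qquad H_n[x-\delta,x+\delta]\ge(1+x)^{-D}/C_\delta\quad(x\in I_n).$$

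*Let $2k_n/\sqrt{b_n}\to u\in(0,\infty)$ and $0\ge z_n\to z$, and put*

$$\Lambda_n=\min_{\deg p\le k_n,\ p(z_n)=1}\int p^2dH_n,\qquad \Lambda(u)=\inf_{g\in\mathcal G_u,\ g(z)=1}\int g^2dH.$$

*(a) For large $n$, all $p$ of degree at most $k_n$ and all $\zeta\in\mathbb C$,*

$$|p(\zeta)|\le C(1+|\zeta|)^D\exp\big[2k_n\{\operatorname{dist}(\zeta,I_n)/|I_n|\}^{1/2}\big]\,\|p\|_{L^2(H_n)}.$$

*(b) For every $u'>u$, $\ \Lambda(u')\le\liminf\Lambda_n\le\limsup\Lambda_n\le\Lambda(u)$.*

*Proof.* (a) Let $S=\max_{I_n}|p(x)|/(1+x)^D$, attained at $x^*$. Let $G_\infty$ and $G_{-1}$ be the Green functions of the complement of $I_n$ with poles at $\infty$ and $-1$. The function

$$\log|p(\zeta)|-D\log|1+\zeta|-k_nG_\infty(\zeta)-DG_{-1}(\zeta)$$

is subharmonic and bounded above off $I_n$, so it is at most $\log S$.

The formula $\cosh G_\infty(\zeta)=(|\zeta-a_n|+|\zeta-b_n|)/|I_n|$ gives $G_\infty\le2\{\operatorname{dist}(\zeta,I_n)/|I_n|\}^{1/2}$. The map $\zeta\mapsto1/(1+\zeta)$ sends $I_n$ to a subinterval of $[0,1]$ whose length is bounded below. The same formula then gives $|1+\zeta|e^{G_{-1}(\zeta)}\le C(1+|\zeta|)$. This proves (a) with $S$ in place of the norm.

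Cauchy's estimate now yields $|p'|\le CS(1+x^*)^D$ within distance one of $x^*$. Hence $|p|\ge S(1+x^*)^D/2$ on $[x^*-\delta,x^*+\delta]$ for a fixed $\delta$. The lower bound on $H_n$ gives $S\le C\|p\|_{L^2(H_n)}$.

(b) For the upper bound, take $g\in\mathcal G_u$ with $g(z)=1$. Put $h=2/\sqrt{b_n}$ and

$$p_n(x)=h\sum_{j\in\mathbb Z}\phi(jh)\,T_{|j|}(1-2x/b_n).$$

For large $n$ its degree is at most $k_n$. As a Riemann sum, $p_n\to g$ locally uniformly.

Write $x\in[0,b_n]$ as $b_n\sin^2(h\xi/2)$, with $\sqrt x\le\xi\le\pi/h$. Poisson summation gives $p_n(x)=\sum_j\hat\phi(\xi+2\pi j/h)$, so $|p_n(x)|\le C(1+x)^{-D}$. Therefore $\int p_n^2dH_n\to\int g^2dH$ and $p_n(z_n)\to1$.

For the lower bound, take extremal polynomials along a subsequence that attains the lower limit. By (a), a further subsequence converges locally uniformly to an entire function $g$. It satisfies $g(z)=1$ and $\int g^2dH\le\liminf\Lambda_n$. Also by (a), $g(\xi^2)$ has exponential type at most $u$ and polynomial growth on the real line.

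Let $\phi_1$ be a smooth even probability density with compact support in $(u-u',\,u'-u)$. Put $g_1(x)=\int\phi_1(t)\cos(t\sqrt x)\,dt$. By the Paley–Wiener theorem, $gg_1\in\mathcal G_{u'}$. Since $|g_1|\le1$ on $[0,\infty)$ and $g_1(z)\ge1$, we get $\Lambda(u')\le\int g^2dH$. ∎

### A.4 Proof of Theorem 1

Put $V^{(\tau)}=\sigma_0^4\tau^{4\nu/\beta}/w_0(0)=V_0(\tau/\tau_\infty)^{4\nu/\beta}$.

**Lemma 4.** *Let $m\to\infty$, $l/m\to\tau\in(0,\infty)$ and $t:=b_r/(4m^2)\to\infty$. There are $M_0\asymp M_1\asymp t^{1-\alpha}$, with $\sigma_0^2M_1/M_0\to V^{(\tau)}$, such that, uniformly in $s\ge0$,*

$$Q_l(s)\sim\frac{\sigma_0^2}{M_0+s},\qquad L_m(s)\ge\log(M_1+s)-o(1),\qquad L_m(0)=\log M_1+o(1).$$

*Consequently,*

$$V_{l,m}(r,0)\to V^{(\tau)},\qquad \liminf\,\inf_{s\ge0}V_{l,m}(r,s)\ge\min\{\sigma_0^2,V^{(\tau)}\}. \tag{11}$$

*Proof.* Let $(w,k,u)$ be $(w_0,l,\tau)$ or $(1,m,1)$, and write $\mu=\mu_r^w$. Define

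$$M=\langle w\rangle^{-1}\min\Big\{\int xq^2d\mu:\ \deg q<k,\ q(0)=1\Big\},$$

and call it $M_0$ and $M_1$ in the two cases.

Let $H_n$ be the image of $t^{\alpha-1}x\,d\mu$ under $x\mapsto x/t$. It lives on $J_r/t$, whose right endpoint is $4m^2$. Substitute $\omega=t^{-1/\beta}\xi$. Since $t/r^\beta\to0$, we have $f_r(t^{-1/\beta}\xi)/t\to\|\xi\|^{-\beta}$, with domination by $C\|\xi\|^{-\beta}$. Hence $H_n$ converges vaguely to $C_0w(0)x^{-\alpha}dx$, where $C_0>0$ depends only on $d$ and $\nu$.

By (2), $H_n[0,x]\le Cx^{1-\alpha}$, and $H_n[x-\delta x,x+\delta x]\ge\delta^dx^{1-\alpha}/C$ for $x\in J_r/t$ and $\delta\le1/2$. These bounds give the hypotheses of Lemma 3. (For $x<\delta/2$, use the second bound at the point $\delta/2$.)

Take $z_n=0$. By dilation, $\Lambda(u)=\Lambda(1)u^{-2(1-\alpha)}$, which is continuous in $u$. It is finite, and it is positive by Lemma 3(a) at $\zeta=0$ and Lemma 3(b). Therefore

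$$M\sim C_1\,\frac{w(0)}{\langle w\rangle}\,t^{1-\alpha}u^{-4\nu/\beta},$$

with the same $C_1\in(0,\infty)$ in both cases. This gives the limit of $M_1/M_0$.

Now let $\deg q<k$ and $B^2=t^{\alpha-1}\int xq^2d\mu$. Lemma 3(a), applied to $q(t\,\cdot)$, and Cauchy's estimate give $|q(0)|\le CB$ and $|q(x)-q(0)|\le CBx/t$ on $[0,t]$. On $(t,\infty)$, use $q^2\le xq^2/t$. With the tail bound in (2), this yields

$$\int\{q-q(0)\}^2d\mu\le Ct^{-1}\int xq^2d\mu. \tag{12}$$

Thus $\|q\|_{L^2(\mu)}\le(M^{-1/2}+Ct^{-1/2})(\int xq^2d\mu)^{1/2}$. As $M=o(t)$, (3) gives $x_1\ge\{1-o(1)\}M$. This proves the upper bound on $Q_l$ and the lower bound on $L_m$.

For the minimizer that defines $M$, (12) gives $\|q-1\|_{L^2(\mu)}\le Ct^{-\alpha/2}$. Inserting it in (3), we obtain in both cases

$$Q_k(s)\ge(1-Ct^{-\alpha/2})\,\langle w\rangle/(M+s). \tag{13}$$

Finally, take $w=1$. By (5), $e_m(s)\le4t^2/s^3$, and $\langle\log(1+f_\infty/t^2)\rangle\to0$. So (4) gives $L_m(t^2)=\log t^2+o(1)$. By (13),

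$$L_m(0)=L_m(t^2)-\int_0^{t^2}Q_m(s)\,ds\le\log t^2-(1-Ct^{-\alpha/2})\log(1+t^2/M_1)+o(1).$$

The right side is $\log M_1+o(1)$. Then (11) follows from $(M_1+s)/(M_0+s)\ge\min(1,M_1/M_0)$. ∎

*Proof of Theorem 1.* Since $r/l^{2/\beta}\to\infty$, we have $t\to\infty$. By (7), (10), (11) and Lemma 2, the limit is $-(1/2)\log(V^{(\tau)}/V_0)$, as claimed. ∎

### A.5 Proof of Theorem 2

For $u,u_1,u_2>0$ and $s\ge0$, define

$$E^w(u,s)=\inf\Big\{\Big\langle\frac{g(f_\infty)^2w}{f_\infty+s}\Big\rangle:\ g\in\mathcal G_u,\ g(-s)=1\Big\},$$

$$\mathcal V(u_1,u_2,s)=\exp\Big\{\langle\log(f_\infty+s)\rangle+\int_s^\infty E^1(u_1,s')\,ds'\Big\}\Big\{\Big\langle\frac{w_0}{f_\infty+s}\Big\rangle-E^{w_0}(u_2,s)\Big\}. \tag{14}$$

With the convention $\sup\emptyset=0$, set

$$\tau_1=\sup\{\tau>0:\ \mathcal V(u,\tau u,s)<V_0\text{ for some }u>0,\ s\in\mathcal S\},\qquad \tau_*=\max(\tau_\infty,\tau_1). \tag{15}$$

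**Lemma 5.** *Let $r\to\infty$, $2m/\sqrt{b_r}\to u_1$, $2l/\sqrt{b_r}\to u_2$ and $s_n\to s<\infty$, where $u_1,u_2\in(0,\infty)$. For all $u_1'>u_1$ and $u_2'>u_2$,*

$$\mathcal V(u_1',u_2,s)\le\liminf V_{l,m}(r,s_n)\le\limsup V_{l,m}(r,s_n)\le\mathcal V(u_1,u_2',s).$$

*Proof.* Apply Lemma 3(b) with $dH_n=d\mu_r^w/(x+s_n)$ and $z_n=-s_n$. Its hypotheses follow from (2) and $f_r\uparrow f_\infty$. It bounds the lower and upper limits of $e_l(s_n)$ in terms of $E^{w_0}$. Applied at each fixed $s'$, it bounds those of $e_m(s')$ in terms of $E^1$. By (5), $e_m(s')\le C(1+s')^{-3}$. Fatou's lemma therefore applies in both directions in (4). ∎

**Lemma 6.** *Let $l\to\infty$, and consider a sequence of parameters with $r/l^{2/\beta}\to0$ or $c\,l^{4\nu/\beta}\to\infty$. Then $\liminf W_l(r,s)/\min\{V(r,s),\sigma_0^2\}\ge1$.*

*Proof.* If $l^2(1+s)/b_r\to\infty$, use (6). Passing to a subsequence, we may otherwise assume $b_r/l^2\ge(1+s)/C$. This rules out the first alternative. The second, together with $s\ge cv_r$, gives $s/(b_r/l^2)^{1-\alpha}\to\infty$. Hence $s\to\infty$ and $b_r/l^2\to\infty$. Lemma 4 with $m=l$ now has $M_0=o(s)$, so $W_l\ge sQ_l(s)\to\sigma_0^2$. ∎

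*Proof of Theorem 2.* We first show that $\tau_1<\infty$. Otherwise, Lemma 5 provides sequences with $r,m\to\infty$, $l/m\to\infty$ and $V_{l,m}(r,s)<V_0$. If $l^2/b_r\to\infty$ along a subsequence, this contradicts (6) and Lemma 1. If $l^2/b_r$ is bounded, then $m^2/b_r\to0$. Lowering $l$ to $\lfloor2\tau_\infty m\rfloor$ then contradicts (11), since $\sigma_0^2>V_0$.

(i) Fix $\tau$ with $\tau_*<\tau<\liminf l/m$. We claim that $\liminf V_{l,m}(r,s)>V_0$ along every sequence in $[r_-,\infty)\times\mathcal S$ that stays outside a neighborhood of $(r_0,s_0)$. By monotonicity, it is enough to take $l=\lfloor\tau m\rfloor$. After passing to a subsequence, one of three cases holds.

*Case 1: $l^2(1+s)/b_r\to\infty$.* The claim follows from (6) and Lemma 1.

*Case 2: $m^2/b_r\to0$.* The claim follows from (11), because $\tau>\tau_\infty$.

*Case 3: $2m/\sqrt{b_r}\to u\in(0,\infty)$ and $s\to\bar s\in\mathcal S$.* Choose $\tau'\in(\tau_*,\tau)$ and put $l'=\lfloor\tau'm\rfloor$. Choose $u'>u$ with $\tau'u/u'>\tau_*$. By Lemma 5 and (15),

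$$\liminf V_{l',m}(r,s)\ge\mathcal V(u',\tau'u,\bar s)\ge V_0 .$$

By (5), there is a fixed $\kappa\in(0,1)$ such that $e_l\le(1-\kappa)e_{l'}$ for large $n$. Together with (3) and (4), this gives

$$V_{l,m}(r,s)\ge(1-\kappa)V_{l',m}(r,s)+\kappa V(r,s).$$

Since $V(r,s)\to V(\infty,\bar s)>V_0$, the claim follows.

As $V_{l,m}(r_0,s_0)\to V_0$, the claim and Lemma 2 imply $(\hat r,\hat s)\to(r_0,s_0)$ in probability. By Lemma 2 and (5), $\hat\lambda=\hat Q_l(\hat s)\to\langle w_0/(f_{r_0}+s_0)\rangle=\lambda_0$. Hence $\hat\theta\to\theta_0$.

(ii) Fix $\tau$ with $\limsup l/m<\tau<\tau_*$, and put $m'=\lceil l/\tau\rceil$. For large $n$, $m'\le m$, so $V_{l,m}\le V_{l,m'}$. We find points of the search region at which $\limsup V_{l,m'}<V_0$.

If $\tau<\tau_\infty$, take $(r,s)=(r_n,0)$ and use (11).

Otherwise $\tau<\tau_1$, so $\mathcal V(u,\tau'u,s)<V_0$ for some $\tau'>\tau$, $u>0$ and $s\in\mathcal S$. Choose $r$ with $2m'/\sqrt{b_r}\to u$. Then $r\asymp l^{2/\beta}$ and $v_r\to\infty$, so by (A2) the point $(r,s)$ is eventually in the search region. Lemma 5 gives the required bound.

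Thus, for some $\kappa>0$, the minimum of $\hat V$ is below $(1-2\kappa)V_0$ with probability tending to one. By (7) and (10), this proves the third inequality in (ii).

By Lemmas 1 and 6, there is $\delta>0$ such that, for large $n$, $W_l\ge(1-\kappa)V_0$ whenever $r\le\delta l^{2/\beta}$ or $c\ge\delta^{-1}l^{-4\nu/\beta}$. Indeed, a sequence of counterexamples with $\delta\to0$ would contradict Lemma 6. By (6) and Lemma 2, the minimizer of $\hat V$ avoids these points with probability tending to one.

(iii) On the restricted set, Lemmas 1 and 6 and (6) give the claim made in the proof of (i). The rest of that proof is unchanged. ∎

*Proof of Corollary 1.* The empirical eigenvalue distribution of $\boldsymbol A_r$ is the mean of $\hat\mu_r^1$. It satisfies (8), so the proof of Lemma 2 applies to it. Fix $\tau\in(0,\tau_*)$ and put $m'=\lceil l/\tau\rceil$. Uniformly over the search region,

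$$\langle\log(f_r+s)\rangle\le N^{-1}\log|\boldsymbol A_r+s\boldsymbol I|\le L_{m'}(s)+o(1).$$

The upper bound follows from (4). The lower bound is Jensen's inequality applied to each eigenvector of $\boldsymbol A_r$. These bounds give (10), and they are the only properties of $\hat L_m$ used in the proof of (ii). ∎

### A.6 Proof of Theorem 3

Take $\sigma_0^2=1$, and write $P_\varphi(\omega)=(1-\varphi^2)/|1-\varphi e^{i\omega}|^2$. Then $w_0=P_\psi$, $V_0=1-\psi^2$ and $w_0(0)=h:=(1+\psi)/(1-\psi)$. Thus $\tau_\infty=(1+\psi)^2$.

It remains to prove $\tau_1\le\tau_\infty$. Here $b_r\sim r^2$. By Lemma 5, it suffices to show that

$$\liminf V_{l,m}(r,0)\ge V_0\quad\text{whenever } r\to\infty,\ \ 2m/r\to u\in(0,\infty),\ \ l/m\to\tau\in(\tau_\infty,\infty). \tag{16}$$

Put $\varphi=e^{-1/r}$. Since $V_{l,m}(r,0)$ is unchanged by rescaling $f_r$, we work with $X=4f_r=2rP_\varphi$.

The substitution $e^{i\vartheta}=(\varphi-e^{i\omega})/(1-\varphi e^{i\omega})$ carries $P_\psi(\omega)\,d\omega$ to $P_\eta(\vartheta)\,d\vartheta$, where $\eta=(\varphi-\psi)/(1-\varphi\psi)$. It also gives

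$$X=2R\{\cosh(1/r)-\cos\vartheta\},\qquad R=r/\sinh(1/r)\sim r^2 .$$

Note that $r(1-\eta)\to h$. The probe measure is the case $\psi=0$, $h=1$.

For $k\ge1$, the orthogonal polynomials in $\cos\vartheta$ for the weight $P_\eta$ are the Bernstein–Szegő polynomials (Szegő, 1975)

$$\pi_k=\cos k\vartheta-\eta\cos(k-1)\vartheta .$$

Indeed, $\pi_kP_\eta=(1-\eta^2)\sum_{j\ge k}\eta^{j-k}\cos j\vartheta$.

For $\xi\ge1$, define $v>0$ by $2R\{\cosh v-\cosh(1/r)\}=\xi^2-1$, and put $\zeta=e^{-v}$. Then $v\sim\xi/r$ and

$$\frac1{X+\xi^2-1}=\frac{P_\zeta(\vartheta)}{2R\sinh v}.$$

The Gauss error for $1/(x+s)$ equals $\pi_k(-s)^{-1}\int\pi_k(x)(x+s)^{-1}d\mu$, where $\pi_k$ is regarded as a polynomial in $x$. Hence the $k$-point rule for $1/(X+\xi^2-1)$ is

$$\frac1{2R\sinh v}\left[\frac{1+\eta\zeta}{1-\eta\zeta}-\frac{(1-\eta^2)\zeta^k}{(1-\eta\zeta)\{\cosh kv-\eta\cosh(k-1)v\}}\right].$$

The first term gives the exact integral, which tends to $1/(\xi^2+h\xi)$. If $2k/r\to u$, then

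$$r\{\cosh kv-\eta\cosh(k-1)v\}\to\xi\sinh(u\xi/2)+h\cosh(u\xi/2),$$

and the rule tends to

$$\frac1{\xi^2+h\,\xi\coth(u\xi/2)}. \tag{17}$$

Taking $\xi=1$ and $k=l$ gives $Q_l(0)\to1/\{1+h\coth(\tau u/2)\}$.

For the probe, $\langle\log X\rangle=\log\{2r(1-\varphi^2)\}\to\log4$. Put $U=\coth(u/2)$. For $\xi\ge1$, we have $\xi\coth(u\xi/2)\ge\max(\xi,U)$. By (4), (17) and Fatou's lemma,

$$\liminf L_m(0)\ge\log4+\int_1^U\Big(\frac2{\xi+1}-\frac{2\xi}{\xi^2+U}\Big)d\xi=\log\frac{(U+1)^2}U=\log(2+2\coth u).$$

Since $(1-\psi^2)h=\tau_\infty$ and $\tau>\tau_\infty$, (16) follows from

$$1-\psi^2+\tau_\infty\coth(\tau_\infty u/2)\le2+2\coth u. \tag{18}$$

If $\tau_\infty\le2$, the left side of (18) is at most $1+2\coth u$, because $x\coth(xu/2)$ increases in $x$. If $\tau_\infty\ge2$, we use instead that $x\{\coth(xu/2)-1\}$ decreases in $x$. The left side is then at most

$$1-\psi^2+\tau_\infty+2(\coth u-1)=2\psi+2\coth u .$$

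This proves (18) in both cases. ∎
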